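# Exact Sparse Coding When Every Sample Is Corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding learns a dictionary and sparse codes from their product. Published guarantees of exact recovery need clean samples, but in a large sensor network every sample may contain missing or false readings. We give a polynomial-time scheme that learns from such data with no error floor. The dictionary is orthogonal and satisfies an uncertainty principle, and the codes are Bernoulli–Gaussian with up to linear sparsity. An adversary who knows both may overwrite a constant fraction of the entries of every sample, at undisclosed locations, and may take over a constant fraction of the sensors entirely. From $O(N^2\log N)$ samples in dimension $N$, the scheme recovers all the codes, and the dictionary on every reliable sensor, to accuracy $\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$. Recovery is also stable under arbitrary dense noise, with a dimension-free constant. The proof shows that each round of a three-stage procedure halves the Frobenius error, starting from the zero estimate.

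## 1 Introduction

Many signals $y\in\mathbb R^N$ can be written as $y=D^*x^*$, with a dictionary $D^*$ and a sparse code $x^*$. Sparse coding seeks both factors from $L$ such signals. For an orthogonal dictionary, a common formulation is
$$\min_{D\in\mathbb O(N)}\ \frac1L\sum_{l=1}^L \mathrm{Sp}(D^Ty_l),$$
where $\mathrm{Sp}$ rewards sparsity.

Xue, Lau and Cai [1] attack this problem with a coarse global stage followed by a local refinement. They prove that one atom is recovered exactly from $\tilde O(N^5)$ clean samples, and observe numerically that about $N^2$ samples suffice for the whole dictionary. They then apply the method to air-quality sensors with outages, filling each gap with the mean of the concurrent readings.

That application lies outside the theory. If a constant fraction of the readings is wrong, there may be no clean sample, so discarding outliers does not help. The errors may depend on the signal, so averaging does not remove them. With a known dictionary they could be corrected by sparse decoding, but the dictionary must itself be learned from the damaged data. In this paper, we show that learning and error correction can be carried out together, exactly and in polynomial time.

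### 1.1 Contributions

- **Exact Recovery under Adversarial Entrywise Corruption.** For a typical orthogonal dictionary and any sparsity level $\theta$ between $C\log N/N$ and a small constant, an adversary may overwrite $c\theta N$ entries of every sample. All codes are still recovered from $O(\theta N^2\log N)$ samples (Theorem 1 and Corollary 1). Here "exact" means that the error tends to zero geometrically on one fixed data set. To our knowledge, no polynomial-time guarantee of this kind was known.
- **A Globally Contracting Scheme.** Each round repairs the readings, refines the atoms that pass a test, and searches for the remaining atoms. The error halves even when some atoms are entirely wrong and the estimated dictionary has no restricted isometry property. No initialization or resampling is needed.
- **Failed Sensors and Dense Noise.** The same theorem covers sensors that are always wrong, readings that are missing not at random, and arbitrary dense noise. The last causes an error proportional to its Frobenius norm.

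The tolerated fractions are small constants and the polynomial running time has a large exponent. We have not optimized either.

### 1.2 Related Work

For clean data, Spielman, Wang and Wright [2] obtained exact recovery with about $\sqrt N$ nonzeros per code. Linear sparsity was reached by non-convex methods [3, 4] and by tensor methods [8–10]. Norm maximization over the orthogonal group is studied in [5–7]. Auddy and Yuan [11] identify $N^2$ as the computational sample scale for independent component analysis (ICA).

For corrupted data, Gribonval, Jenatton and Bach [12] show that a local minimum near the dictionary survives noise and outliers, and Zhai et al. [13] analyze the $\ell_4$ objective under random corruption. Robust ICA [14, 15] tolerates a fraction of bad samples, but needs the others to be clean. Bhaskara and Tai [16] approximate arbitrary data with an enlarged dictionary, without identifying the factors.

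The closest work is that of Nguyen, Soni and Hegde [17] on incomplete samples; see also [18]. It allows overcomplete dictionaries. However, it assumes random erasures at known locations, $O(\sqrt N/\log N)$ nonzeros per code, and fully observed samples for initialization, and its error bound has a nonzero floor.

Our model is an adversarial form of cellwise contamination [19]. Exact correction of such errors is known when the dictionary is given [20] and when the clean matrix has low rank [21, 22]. Here the dictionary is unknown and the clean matrix has full rank.

We use several existing ideas: row-and-column thresholding [22], spectral filtering [23], thresholding at an enlarged sparsity [24], and moment relaxations rounded by Gaussian contraction [8–10]. The division into a global search and a local refinement follows [1, 3].

### 1.3 Paper Organization and Notations

Section 2 states the problem, Section 3 presents the scheme, and Section 4 proves recovery. Section 5 concludes. The lemmas are proved in the appendices.

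We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a matrix $B$, $B_{\mathcal I}$ consists of the rows in $\mathcal I$, and $B_{\mathcal I,\mathcal J}$ is a submatrix. We also use the following.

- $B^+$ is the pseudo-inverse. $B^\dagger$ is the pseudo-inverse after discarding singular values below $1/2$.
- $\mathrm{clip}(B)$ lowers all singular values above $2$ to $2$. It is the projection onto a convex set.
- $\mathcal T_k(B)$ keeps the $k$ entries of largest magnitude in each column.
- $d(u,v)=\min(\|u-v\|,\|u+v\|)$.

We fix absolute constants
$$1\gg\sigma\gg\gamma\gg\kappa\gg\delta\gg c_0\gg 1/C_0,$$
each sufficiently small in terms of those before it. The letter $C$ denotes constants that do not depend on these choices.

## 2 Corrupted Sparse Coding Problem and Application Examples

### 2.1 Corrupted Sparse Coding Problem

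We observe the $N\times L$ matrix
$$Z=D^*X^*+S+E. \tag{1}$$
Rows are sensors and columns are samples. The dictionary $D^*$ is orthogonal. The entries of $X^*$ are i.i.d. products of a Bernoulli($\theta$) variable and a standard normal variable. The gross errors $S$ and the dense noise $E$ may depend arbitrarily on $D^*$ and $X^*$. Fix $\alpha\in(0,1]$.

**Definition 1** (Spread Dictionary). $D^*$ is *$\alpha$-spread* if $\|D^*_{\mathcal I,\mathcal J}\|\le c_0$ whenever $|\mathcal I|,|\mathcal J|\le\alpha N$.

**Definition 2** (Admissible Corruption). A sensor is *reliable* if its row of $S$ has at most $c_0\theta L$ nonzeros, and *faulty* otherwise. The set of reliable sensors is $\mathcal G$. The matrix $S$ is *admissible* if each column has at most $c_0\alpha N$ nonzeros and at most $c_0\alpha N$ sensors are faulty.

Some condition like Definition 1 is needed: when $D^*=I$, errors cannot be distinguished from code entries. Nor can the dictionary be recovered on all faulty sensors: if two sensors are always overwritten, their rows of $D^*$ can be rotated without changing $Z$.

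We remove the usual scaling ambiguity as follows. Let $X$ be $X^*$ with its rows normalized to unit vectors $x_1,\dots,x_N\in\mathbb R^L$. Divide $Z$, $S$ and $E$ by $\sqrt{\theta L}$, keeping their names. Then
$$Z=Y+S+E,\qquad Y=AX,$$
where $A$ is $D^*$ with positively rescaled columns. The goal is to recover $X$ and $A_{\mathcal G}$ up to a common signed permutation. The scheme is given $\theta$ and $\alpha$, but not $\mathcal G$.

### 2.2 Application Examples

*Example 1* (Sensor Outages). Missing readings may be filled with any values, including the means used in [1]. The filling errors form $S$. Outages may depend on the signal, as when a sensor saturates.

*Example 2* (Compromised Devices). An attacker controls some sensors permanently and alters further readings in each time slot. The honest sensors then see more atoms than dimensions, so the codes cannot be obtained by linear unmixing.

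## 3 Proposed Scheme

The state consists of a code estimate $\hat X$, repaired data $Z'$, and an error bound $\eta$. Put
$$k=\lceil2\theta N\rceil,\quad k'=\lfloor\alpha N/4\rfloor,\quad s=\lfloor(1+\delta)\theta L\rfloor,\quad b=\lfloor\delta\alpha N\rfloor,\quad r=\sigma^{1/3},\quad \zeta=\sqrt\kappa\,\eta .$$

### 3.1 Fourth-Moment Tools

A *pseudo-moment* is a fully symmetric 4-tensor $M$ on $\mathbb R^N$ that is positive semidefinite as an $N^2\times N^2$ matrix. Write $M(z)=\langle M,z^{\otimes4}\rangle$ and $M[B]_{ij}=\sum_{p,q}M_{ijpq}B_{pq}$. The function $M(z)$ is convex, since its second derivative in direction $v$ is $12(z\otimes v)^TM(z\otimes v)$. Hence
$$\mathcal K=\Big\{B\in\mathbb R^{N\times L}:\ \|B\|\le2,\ \ \theta L\sum_lM(B_{:,l})\le4\operatorname{tr}M\ \text{ for all pseudo-moments }M\Big\}$$
is convex, and a semidefinite program provides a separation oracle for it. Taking $M=u^{\otimes4}$ and applying Cauchy–Schwarz gives
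$$\|B_{:,\mathcal J}\|\le\big(4|\mathcal J|/(\theta L)\big)^{1/4}\qquad(B\in\mathcal K,\ \mathcal J\subset[L]). \tag{2}$$

For $w\in\mathbb R^L$, define
$$H_\lambda(w)=\min_{w'}\ \theta L\|w'\|_4^4+\lambda\|w-w'\|^2 .$$
Unlike the fourth moment itself, this statistic cannot be inflated by a small perturbation. We say that $w$ *passes at level $\tau$* if $H_{400/\tau}(w)\ge3-\tau$.

### 3.2 Stage One: Repair the Readings

**(1a)** Project $\hat X$ onto $\mathcal K$. While $\|\hat X-\mathcal T_{k'}(\hat X)\|_F>\kappa\eta$, replace $\hat X$ by the projection of $\mathcal T_{k'}(\hat X)$ onto $\mathcal K$. Then set $\tilde X=\mathcal T_{k'}(\hat X)$.

**(1b)** Form $\hat Y=Z'\hat X^\dagger\hat X$. Flag an entry if its value in $|Z-\hat Y|$ is both among the $\lceil\sqrt\delta\,\theta L\rceil$ largest of its row and among the $k'$ largest of its column. The new $Z'$ equals $\hat Y$ on flagged entries and $Z$ elsewhere.

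**(1c)** Give each row $z_i$ of $Z'$ the weight $w_i=1$. Let $\Pi$ project onto the eigenvectors of $\sum_iw_iz_iz_i^T$ with eigenvalue above $16$, and let $h_i=\|\Pi z_i\|^2$. While $\sum_iw_ih_i>8\zeta^2$, multiply each $w_i$ by $1-h_i/\max_{j:w_j>0}h_j$ and recompute. Finally, let $\bar Z$ be $Z'(I-\Pi)$ with the rows of weight below $1/2$ set to zero.

### 3.3 Stage Two: Refine the Accepted Atoms

**(2a)** Go through the rows $\tilde x_i$ of $\tilde X$. Accept $\tilde x_i$ if all of the following hold:

- $\|\tilde x_i\|\le1+\sigma^3$, and $\tilde x_i$ passes at level $\sigma$;
- $\bar Z\tilde x_i$ has norm at least $1-\sigma^3$ after its $5b$ entries of largest magnitude are deleted;
- $d(\tilde x_i,\tilde x_j)>1/2$ for every previously accepted row $\tilde x_j$.

The accepted rows are called *anchors*. Let $\mathcal F$ index them, and put $n=N-|\mathcal F|$.

**(2b)** For a matrix with rows indexed by $\mathcal F$, the operation $\mathrm{Sparsify}$ has four steps. It applies $\mathcal T_k$, resets to its anchor each row farther than $2r$ from that anchor, keeps the $s$ entries of largest magnitude in each row, and normalizes the rows.

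Start with $\hat X=\mathrm{Sparsify}(\tilde X_{\mathcal F})$. Given $\hat X$, let $P=\hat X^+\hat X$, and let $\tilde R$ be $\bar Z(I-P)$ with its $5b$ rows of largest norm set to zero. Update
$$\hat U=\mathrm{clip}(\hat X\bar Z^T\tilde R),\qquad \hat X\leftarrow\mathrm{Sparsify}\big(\mathrm{clip}(\hat X+\hat U-\hat U\hat U^T\hat X)\big). \tag{3}$$
Do this $\lceil\log_2(2\sqrt N/\zeta)\rceil$ times, and compute $\tilde R$ for the final $\hat X$. If $\mathcal F$ is empty, take $P=0$.

The quadratic term in (3) removes errors of low rank and large operator norm. The fourth-moment set $\mathcal K$ plays the corresponding role in Stage One.

### 3.4 Stage Three: Discover the Missing Atoms

Skip this stage if $n=0$. Otherwise, put $W=\mathrm{clip}(\tilde R)$, $\tau=\gamma^4$, $t=\tau^4$ and $r'=\tau^{1/3}$.

**(3a)** Over pseudo-moments with $M[I]\preceq I$ and $\operatorname{tr}M=n$, maximize the concave function
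$$\Phi(M)=\min_{W'}\ \theta L\sum_lM(W'_{:,l})+t^{-3}\|W'-W\|_F^2 .$$

**(3b)** Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{N\times N}$, in the number given by Lemma 6. The top unit eigenvector $v$ of $M[\Omega]$ is a *candidate* if $W^Tv$ passes at level $\tau$.

**(3c)** Choose weights $p_v\ge0$ on the candidates, with total $n$, that minimize $\operatorname{tr}(\sum_vp_vvv^T-I)_+$. Call a candidate *popular* if its $d$-ball of radius $2r'$ has weight at least $1/2$. Take a maximal family of popular candidates with mutual distances above $10r'$. Delete members or add zero vectors until there are $n$. Return the rows $v^TW$.

> **Algorithm 1** (input: $Z,\theta,\alpha,\varepsilon$)
> 1. Set $\hat X=0$, $Z'=0$ and $\eta=2\sqrt N$.
> 2. While $\eta>\sigma\varepsilon$: run the three stages, stack the rows from Stages Two and Three to form the new $\hat X$, and halve $\eta$.
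> 3. Return $\hat X$ and $\hat A=Z'\hat X^\dagger$.

## 4 Exact Recovery of All Codes

Throughout, we assume
$$C_0\frac{\log L}{N}\le\theta\le c_0\alpha,\qquad L\ge C_0\,\theta N^2\log N. \tag{4}$$

### 4.1 Statistical Analysis

The randomness of the codes enters only through the next lemma.

**Lemma 1** (Regularity of the Codes). With probability at least $1-1/N$ over $X^*$, the following hold for every $\alpha$-spread $D^*$.

- **(P1)** $\|XX^T-I\|\le\delta$, $\|A^TA-I\|\le\delta$, and $\|A_{\mathcal I,\mathcal J}\|\le\delta$ for $|\mathcal I|,|\mathcal J|\le\alpha N$.
- **(P2)** Each column of $X$ has at most $k$ nonzeros. Each row has between $(1-\delta)\theta L$ and $s$ nonzeros. For every $a>0$, at most $(a+\delta)\theta L$ of the nonzeros in a row have magnitude below $a/\sqrt{\theta L}$.
- **(P3)** $\theta L\|x_i\|_4^4\ge3-\delta$ and $(\theta L)^2\|x_i\|_6^6\le16$ for all $i$.
- **(P4)** $\|X_{[N]\setminus\{i\},\,\operatorname{supp}x_i}\|\le\delta$ for all $i$.
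- **(P5)** $\theta L\sum_lM(X_{:,l})\le3\sum_iM(e_i)+\delta\operatorname{tr}M$ for every pseudo-moment $M$.

*Proof.* See Appendix B.

We work on this event from now on, with $S$ admissible. In particular, $X\in\mathcal K$. All five properties are invariant under signed permutations of the atoms, so we relabel the atoms freely.

**Lemma 2** (Atom Test). Let $\tau\in\{\sigma,\gamma^4\}$.

(a) If $d(w,x_j)\le\tau^2$ for some $j$, then $w$ passes at level $\tau$.

(b) If $w$ passes at level $\tau$, $\|w-X^Tu\|\le\tau/20$ and $\|u\|\le1+\tau$, then $|u_j|\ge1-C\tau$ for some $j$.

*Proof.* See Appendix C.

### 4.2 Repair at Stage One

Call the state *$\eta$-accurate* if, after relabeling,
$$\|\hat X-X\|_F\le\eta\quad\text{and}\quad\|(Z'-Y)_{\mathcal G}\|_F\le\eta.$$
Lemmas 3–5 concern a round that starts from an $\eta$-accurate state, with $\|E\|_F\le\kappa\eta$.

**Lemma 3** (Contraction of the Data Error). After Stage One,
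$$\|\hat X\|\le2,\qquad\|\hat X-X\|_F\le\eta,\qquad\|\tilde X-\hat X\|_F\le\kappa\eta,\qquad\|(Z'-Y)_{\mathcal G}\|_F\le\zeta .$$
Moreover, $\|\bar Z\|\le6$ and $\bar Z=Y+S'+E'$. Here $S'$ is supported on at most $5b$ rows, $E'$ is supported on the other rows, and $\|E'\|_F\le5\zeta$.

*Proof.* See Appendix D.

### 4.3 Refinement at Stage Two

**Lemma 4** (Few Rejections and Fewer Mistakes). We have $n\le C\eta^2/\sigma^8$. After relabeling, all but $f\le C\zeta^2/\sigma^8$ anchors satisfy $\|\tilde x_i-x_i\|\le r$.

*Proof.* See Appendix E.

With this labeling, let $\Lambda=[N]\setminus\mathcal F$ and $\chi=\delta\sqrt n+\zeta+\sqrt f$.

**Lemma 5** (Refinement Exposes the Missing Atoms). After Stage Two,
$$\|\hat X-X_{\mathcal F}\|_F\le C\chi,\qquad\|\tilde R-A_{:,\Lambda}X_\Lambda\|_F\le C\chi .$$

*Proof.* See Appendix F.

### 4.4 Discovery at Stage Three

**Lemma 6** (Approximate Recovery under Arbitrary Noise). There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Suppose $|\Lambda|=n$ and $\|\tilde R-A_{:,\Lambda}X_\Lambda\|_F\le\xi$. Use $\lceil N^{C_\gamma}\log(N/p)\rceil$ Gaussian draws. Then, with probability at least $1-p$, the output of Stage Three is within Frobenius distance $\gamma\sqrt n+C_\gamma\xi$ of a signed row permutation of $X_\Lambda$.

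*Proof.* See Appendix G.

### 4.5 The Scheme Recovers Every Code

**Theorem 1** (Exact Recovery under Adversarial Entrywise Corruption). Assume (4). With probability at least $1-1/N$ over $X^*$, the following holds simultaneously for every $\alpha$-spread $D^*$, every admissible $S$, every $\varepsilon\in(0,\sqrt N]$, and every normalized noise matrix with $\|E\|_F\le c_0\varepsilon$.

Algorithm 1 uses $\mathrm{poly}(N,L,\log(N/\varepsilon))$ arithmetic operations. With probability at least $1-1/N$ over its own randomness, there is a signed permutation matrix $J$ such that
$$\|\hat X-JX\|_F\le\varepsilon,\qquad\|(\hat AJ-A)_{\mathcal G}\|_F\le\varepsilon .$$
In particular, if $E=0$, every accuracy is attainable from the same corrupted data. If no sensor is faulty, normalizing the columns of $\hat AJ$ gives $D^*$ to within $3\varepsilon$.

*Proof.* The initial state is $2\sqrt N$-accurate. Consider a round that starts from an $\eta$-accurate state. Since $\eta>\sigma\varepsilon$, we have $\|E\|_F\le\kappa\eta$.

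Lemma 3 gives the new data error $\zeta\le\eta/2$. Lemma 4 gives $\sqrt n\le C\eta/\sigma^4$ and $\chi\le C\sqrt\kappa\,\eta/\sigma^4$. By Lemmas 5 and 6, the new code error is at most
$$\gamma\sqrt n+C(1+C_\gamma)\chi\le C\sigma^{-4}\big(\gamma+(1+C_\gamma)\sqrt\kappa\big)\eta\le\eta/2 .$$
Thus the new state is $\eta/2$-accurate. There are $T=O(\log(N/\varepsilon))$ rounds, and we take $p=1/(NT)$ in Lemma 6. At termination $\eta\le\sigma\varepsilon$, and (5) in Appendix D gives the bound on $\hat A$.

The loops in (1a) and (1c) need at most $2/\kappa^2$ and $N$ passes (Appendix D), and can be capped there. Every other step is linear algebra or a bounded convex program with a polynomial-time separation oracle. In (3a), the inner problem is strongly convex and its solution supplies a supergradient of $\Phi$. These programs can be solved to precision $(\varepsilon/NL)^{O(1)}$ in the stated time [26], and the slack in the estimates absorbs that error. ∎

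**Corollary 1** (Errors in Every Sample). There are absolute constants $\theta_0,c>0$ with the following property. Let $D^*$ be uniformly distributed on $\mathbb O(N)$, let $C_0\log L/N\le\theta\le\theta_0$, and let $L\ge C_0\theta N^2\log N$. With probability $1-O(1/N)$, the conclusion of Theorem 1 holds for every $S$ with at most $c\theta N$ nonzeros per column.

*Proof.* For fixed unit vectors, $\Pr(|u^TD^*v|>c_0/2)\le2e^{-c_0^2N/8}$. A union bound over supports and $1/4$-nets involves at most $(9e/\alpha)^{2\alpha N}$ pairs. Hence $D^*$ is $\alpha$-spread with probability $1-e^{-\Omega(N)}$, for a small absolute $\alpha$. Take $\theta_0=c_0\alpha$ and $c=c_0^2\alpha$. Counting nonzeros shows that at most $cN/c_0=c_0\alpha N$ sensors are faulty, so $S$ is admissible. ∎

**Remark 1** (Deterministic Dictionaries). If all entries of $D^*$ have magnitude at most $\mu/\sqrt N$, then $D^*$ is $\alpha$-spread for $\alpha=c_0/(\mu\sqrt N)$. Theorem 1 therefore also covers cosine and Hadamard dictionaries, with sparsity and error counts of order $\sqrt N$.

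## 5 Conclusion

At linear sparsity, a constant fraction of adversarial errors in every sample does not prevent exact sparse coding in polynomial time. The required number of samples is, up to a logarithm, the $N^2$ observed in [1] for clean data. Natural next questions are whether the semidefinite steps can be replaced by fast iterations, whether wholly corrupted samples can be allowed at the same time, and whether the error rate of a reliable sensor can exceed order $\theta$.

## Appendix A. Technical Lemmas

Define
$$\nu(B)^2=\sum_j\min(\sigma_j(B),1)^2=\min_{B'}\big(\|B-B'\|_F^2+\operatorname{rank}B'\big),$$
where $\sigma_j(B)$ are the singular values. The second formula shows that $\nu$ is subadditive. The first gives $\nu(B)\le\|B\|_F$ and $\nu(B)^2\le\min(\|B\|_*,\operatorname{rank}B)$.

**Lemma 7** (Errors Modulo Low Rank).

(a) If $\hat X=X_0+V$ with $\|X_0\|\le2$, then $\nu(B\hat X)$ and $\nu(\hat XB)$ are at most $3\nu(B)+\sqrt{\nu(B)\|V\|_F}$.

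(b) If $\|B_0\|\le3/2$, then $\|\mathrm{clip}(B)-B_0\|_F\le11\,\nu(B-B_0)$.

*Proof.* (a) Write $B=B_1+B_2$ with $\|B_1\|_F^2+\operatorname{rank}B_2=\nu(B)^2$. Bound $B_1X_0$ by its Frobenius norm, $B_1V$ by its nuclear norm, and $B_2\hat X$ by its rank. The other product is treated in the same way.

(b) By Weyl's inequality, $B$ has at most $4\nu(B-B_0)^2$ singular values above $2$. Hence $\nu(\mathrm{clip}(B)-B_0)\le3\nu(B-B_0)$. This difference has operator norm at most $7/2$. ∎

We use three standard results. The first two follow from [25].

- *Covariance estimation.* Let $v_1,\dots,v_m$ be i.i.d., of dimension at most $N^2$, with $\|v_l\|^2\le K$ and $\|\mathbb Ev_lv_l^T\|\le a$. With probability at least $1-N^{-4}$, their empirical second-moment matrix is within $C(\sqrt{aK\log N/m}+K\log N/m)$ of its mean in operator norm.
- *Gaussian series.* For symmetric $N\times N$ matrices with $\sum_jB_j^2\preceq I$ and independent standard normal $g_j$, we have $\mathbb E\|\sum_jg_jB_j\|\le\sqrt{2\log2N}$.
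- *Mirsky's inequality.* $\sum_j(\sigma_j(B)-\sigma_j(B'))^2\le\|B-B'\|_F^2$.

## Appendix B. Proof of Lemma 1

We prove the estimates for $X^*/\sqrt{\theta L}$ with a small multiple of $\delta$ in place of $\delta$. Its row norms concentrate around $1$, so normalization then gives the claims. For (P5), note that a diagonal rescaling maps pseudo-moments to pseudo-moments.

By (4), $\theta L\ge C_0\log^3N$. Chernoff bounds and the Dvoretzky–Kiefer–Wolfowitz inequality give (P2). The lower-tail bound for sums of nonnegative variables gives the first part of (P3). For the second part, Gaussian concentration of the 1-Lipschitz function $\|g\|_6$ on $\mathbb R^m$ gives $\|g\|_6^6\le15.5m$, except with probability $e^{-m^{1/3}/C}$.

A column $x$ of $X^*$ satisfies $\|x\|^2\le4\theta N$, except with probability $e^{-\theta N/C}\le L^{-20}$. By Cauchy–Schwarz, truncating to this event changes the moments below negligibly. Covariance estimation with $K=4\theta N$ and $a=\theta$ gives (P1).

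Condition on row $i$ and apply the same estimate to the columns in its support, with coordinate $i$ removed. The resulting submatrix of $X^*$ has squared norm at most $C(\theta^2L+\theta N\log N)\le\delta^2\theta L/2$. This gives (P4).

For (P5), put $w=x\otimes x-\theta\operatorname{vec}I$. Full symmetry of $M$ gives
$$M(x)=w^TMw+2\theta\langle M[I],xx^T-\theta I\rangle+\theta^2\operatorname{tr}M,$$
where $M[I]\succeq0$ has trace $\operatorname{tr}M$. The covariance of $w$ acts as $3\theta-\theta^2$ on the vectors $e_i\otimes e_i$, and is at most $2\theta^2$ on their orthogonal complement. Also $\|w\|^2\le C(\theta N)^2$ after truncation. By (4), the empirical second moments of both $w$ and $x$ are within $\delta\theta/100$ of their means. Average the identity over the columns, divide by $\theta$, and use $\theta\le c_0$. ∎

## Appendix C. Proof of Lemma 2

Bound $\|w'\|_4^4$ below by its tangent at $x_j$ and minimize. By (P3),
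$$H_\lambda(x_j)\ge\theta L\|x_j\|_4^4-4(\theta L)^2\|x_j\|_6^6/\lambda\ge3-\delta-64/\lambda .$$
The function $\sqrt{H_\lambda}$ is even and $\sqrt\lambda$-Lipschitz, since it is a minimum of $\sqrt\lambda$-Lipschitz functions. In case (a), with $\lambda=400/\tau$, we get
$$\sqrt{H_\lambda(w)}\ge\sqrt{3-\tau/2}-20\tau^{3/2}\ge\sqrt{3-\tau}.$$

For (b), take $w'=X^Tu$ and apply (P5) to $u^{\otimes4}$. This gives $3-\tau\le3\|u\|_4^4+\delta\|u\|^4+\tau$. Now use $\|u\|_4^4\le\|u\|_\infty^2\|u\|^2$. ∎

## Appendix D. Proof of Lemma 3

**Step (1a).** Let $x$ be $k$-sparse, let $v$ be arbitrary, and put $u=v-\mathcal T_{k'}v$. At least $k'-k$ retained coordinates lie outside the support of $x$, so $(k'-k)\|u\|_\infty^2\le\|v-x\|^2$. Therefore
$$\langle u,x\rangle\le k\|u\|_\infty^2+\sqrt k\,\|u\|_\infty\|v-x\|\le C\sqrt\delta\,\|v-x\|^2 .$$
Also $\|\mathcal T_{k'}v-x\|^2=\|v-x\|^2-\|u\|^2+2\langle u,x\rangle$.

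Projection onto $\mathcal K$ does not increase the distance to $X$. Summing over columns, each pass lowers $\|\hat X-X\|_F^2$ by at least $(\kappa^2-C\sqrt\delta)\eta^2\ge\kappa^2\eta^2/2$. The loop therefore stops within $2/\kappa^2$ passes, and the first three claims hold.

**Step (1b).** Write $V=\hat X-X$ and $\hat A=Z'\hat X^\dagger$, using the old $Z'$. Then
$$\hat A-A=(Z'-Y-AV)\hat X^\dagger-A(I-\hat X\hat X^\dagger).$$
By Mirsky's inequality, $\hat X$ has at most $C\eta^2$ singular values below $1/2$. Thus every $\eta$-accurate state satisfies
$$\|(\hat A-A)_{\mathcal G}\|_F\le C\eta. \tag{5}$$
Next,
$$\hat Y-Y=(\hat A-A)\hat X+A(\tilde X-X)+A(\hat X-\tilde X), \tag{6}$$
so $\|(\hat Y-Y)_{\mathcal G}\|_F\le C\eta$.

Let $\Theta$ be the set of entries in reliable rows that are flagged or corrupted. It has at most $3\sqrt\delta\,\theta L$ entries per row and $\alpha N$ per column. We bound the three terms of (6) on $\Theta$, in Frobenius norm:

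- The first is at most $C\delta^{1/8}\eta$, by (5) and by (2) applied row by row.
- The second is at most $2\delta\eta$, by (P1) applied column by column.
- The third is at most $2\kappa\eta$.

A corrupted, unflagged entry of a reliable row misses either the top list of its row or that of its column. The row list contains at least $(\sqrt\delta-\delta)\theta L$ uncorrupted entries, while the row has at most $\delta\theta L$ corrupted ones. The column list contains at least $k'-2\delta\alpha N$ uncorrupted entries of reliable rows, while the column has at most $\delta\alpha N$ corrupted ones. Consequently, the sum of $|Z-\hat Y|^2$ over all such unflagged entries is at most
$$C\sqrt\delta\,\|(Y+E-\hat Y)_{\mathcal G}\|_F^2\le C\sqrt\delta\,\eta^2 .$$
On reliable rows outside $\Theta$, the new $Z'-Y$ equals $E$. Altogether, $\|(Z'-Y)_{\mathcal G}\|_F\le C(\kappa+\delta^{1/8})\eta\le\zeta$.

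**Step (1c).** In any pass, $h=\sum_iw_ih_i$ exceeds both $16\operatorname{rank}\Pi$ and $8\zeta^2$. Since $\|Y\|^2\le2$,
$$\sum_{i\in\mathcal G}w_ih_i\le2\|Y\Pi\|_F^2+2\zeta^2\le4\operatorname{rank}\Pi+2\zeta^2\le h/2 .$$
So reliable rows lose no more weight than faulty rows. The total loss is at most $2b$, and at most $4b$ rows are set to zero. Each pass annihilates a weight, so there are at most $N$ passes.

At termination $\|\bar Z\|^2\le32$, and the retained rows of $Z'\Pi$ have Frobenius norm at most $4\zeta$. Let $S'$ be $\bar Z-Y$ on the faulty or zeroed rows, and let $E'$ be the remainder. ∎

## Appendix E. Proof of Lemma 4

Since $\|E'\|\le\|\bar Z-Y\|\le8$,
$$\|E'\tilde X^T\|_F\le2\|E'\|_F+8\kappa\eta\le C\zeta .$$
Call row $i$ *noisy* if $\|E'\tilde x_i\|>\sigma^4$. There are at most $C\zeta^2/\sigma^8$ noisy rows.

Let $\tilde x_i$ be accepted and not noisy. Deleting the $5b$ largest entries of $\bar Z\tilde x_i$ leaves no more norm than deleting the entries in the rows of $S'$. Hence $\|Y\tilde x_i\|\ge1-2\sigma^3$. The projection $X^Tu$ of $\tilde x_i$ onto the row space of $X$ therefore has norm at least $1-3\sigma^3$. It follows that $\|\tilde x_i-X^Tu\|^2\le8\sigma^3$ and $\|u\|\le1+\sigma$.

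Lemma 2(b) now gives $d(\tilde x_i,x_j)\le C\sqrt\sigma\le r$ for some $j$. The separation rule makes these indices $j$ distinct. This proves the second claim.

For the first claim, use the labeling of Lemma 3. All but $4\eta^2/\sigma^8$ rows are *close*, meaning $\|\tilde x_i-x_i\|\le\sigma^4$. A close row meets the first acceptance condition by Lemma 2(a). If it is also not noisy, then outside the rows of $S'$ the vector $\bar Z\tilde x_i$ is within $C\sigma^4$ of $A_{:,i}$. By (P1), deleting $10b$ entries of $A_{:,i}$ removes norm at most $\delta$, so the second condition holds.

Two close rows never block each other in the third condition, and any other row blocks at most one close row. Hence $n\le C\eta^2/\sigma^8$. ∎

## Appendix F. Proof of Lemma 5

Call an anchor *genuine* if $\|\tilde x_i-x_i\|\le r$. For an output $\hat X$ of Sparsify, write $V=\hat X-X_{\mathcal F}$, with rows $v_i$, and put $e=\|V\|_F$.

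**Effect of Sparsify.** The two thresholding steps and the normalization each at most double the error. On a genuine row, resetting does not increase the error and leaves it at most $3r$. Every final row is a unit vector. Thus, for input $B$,
$$e\le8\|B-X_{\mathcal F}\|_F+2\sqrt f, \tag{7}$$
and genuine rows have $\|v_i\|\le12r$. Each column of $\hat X$ has at most $k+k'$ nonzeros.

**The error is nearly orthogonal to the codes.** Fix a genuine row, and apply (P2) with $a=r^{2/3}$. The row misses at most
$$(a+\delta+144r^2/a^2)\theta L\le Cr^{2/3}\theta L$$
positions of $\operatorname{supp}x_i$. It has at most $s$ nonzeros, so at most $Cr^{2/3}\theta L$ of them lie outside $\operatorname{supp}x_i$.

Apply (2) to these outside positions and (P4) to the support. Together with $\langle x_i,v_i\rangle=-\|v_i\|^2/2$, this gives $\|Xv_i\|\le Cr^{1/6}\|v_i\|$. Hence
$$\beta:=\|VX^T\|_F\le Cr^{1/6}e+C\sqrt f. \tag{8}$$
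Put $\bar e=\sqrt{e^2+n}$ and $\mu=\delta\bar e+\zeta+\beta$.

**The trimmed residual.** Let $\bar V$ have rows $v_i$ on $\mathcal F$ and $-x_i$ on $\Lambda$. Then $\|\bar V\|_F=\bar e$ and $X(I-P)=-\bar V(I-P)$. Each column of $\bar V$ has at most $2k+k'\le\alpha N$ nonzeros. By (P1), the clean residual $R=Y(I-P)$ satisfies
$$\|R_{\mathcal I}\|_F\le\|A_{\mathcal I}\bar V\|_F\le\delta\bar e\qquad(|\mathcal I|\le\alpha N). \tag{9}$$

Each untrimmed row in the support of $S'$ can be matched with a distinct trimmed row outside that support, whose norm in $\bar Z(I-P)$ is at least as large. These untrimmed rows therefore have total Frobenius norm at most $\delta\bar e+5\zeta$. With (9), we obtain
$$\|\tilde R-R\|_F\le C\mu. \tag{10}$$
We also have $\|S'^TR\|_F\le8\delta\bar e$ by (9), and $\|E'^TR\|_F\le10\zeta$. Using $\|A^TA-I\|\le\delta$, it follows that
$$\|\bar Z^T\tilde R-X^TX(I-P)\|_F\le C\mu .$$

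Put $U=X_{\mathcal F}(I-P)=-V(I-P)$. By (P1) and the definition of $\beta$, we have $\|\hat XX^TX(I-P)-U\|_F\le C\mu$. Lemma 7 therefore gives
$$\|\hat U-U\|_F\le C\mu_1,\qquad\mu_1=\mu+\sqrt{\mu e}. \tag{11}$$

**The quadratic correction.** Let $\Gamma=V\hat X^+$. Then $V+U=\Gamma\hat X$ and $UU^T=\Gamma\hat XX_{\mathcal F}^T-VX_{\mathcal F}^T$. This gives the identity
$$\hat X+U-UU^T\hat X-X_{\mathcal F}=\big[\Gamma(I-\hat XX_{\mathcal F}^T)+VX_{\mathcal F}^T\big]\hat X. \tag{12}$$
Since $\hat XX_{\mathcal F}^T=X_{\mathcal F}X_{\mathcal F}^T+VX_{\mathcal F}^T$, Mirsky's inequality shows that $\hat X$ has at most $C\beta^2$ singular values below $1/2$. Thus $\Gamma$ differs by a matrix of rank at most $C\beta^2$ from
$$\Gamma_0=V\hat X^\dagger=\hat X\hat X^\dagger-X_{\mathcal F}\hat X^\dagger.$$
Here $\|\Gamma_0\|_F\le2e$ and $\|\Gamma_0\|\le4$. The bracket in (12) consequently has $\nu\le2\delta e+C\beta\le C\mu$.

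By (11), $\|\hat U\hat U^T-UU^T\|_F\le C\mu_1$. Lemma 7 and Young's inequality now give
$$\|\mathrm{clip}(\hat X+\hat U-\hat U\hat U^T\hat X)-X_{\mathcal F}\|_F\le C(\mu_1+\sqrt{\mu_1e})\le e/32+C\mu .$$
By (7) and (8), the next error is at most
$$e/4+C(\delta+r^{1/6})e+C\chi\le e/2+C\chi.$$
Initially $e\le2\sqrt N$, so the final error is at most $C\chi$.

**The remaining residual.** At termination $\mu\le C\chi$, and
$$R=A_{:,\Lambda}X_\Lambda-A_{:,\Lambda}X_\Lambda P+A_{:,\mathcal F}U.$$
Here $\|U\|_F\le e$. Splitting $P$ at the singular value $1/2$ of $\hat X$ gives
$$\|X_\Lambda P\|_F\le2\|X_\Lambda\hat X^T\|_F+C\beta\le C(\delta\sqrt n+\beta).$$
The second claim follows from (10). ∎

## Appendix G. Proof of Lemma 6

Every output row has norm at most $2$, so the error never exceeds $3\sqrt n$. Taking $C_\gamma\ge3t^{-5}$, we may assume $\xi\le t^5\sqrt n$.

Let $Q$, with orthonormal columns $q_i$, be the polar factor of $A_{:,\Lambda}$. Then
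$$W=QX_\Lambda+\Delta,\qquad\|\Delta\|_F\le Ct^5\sqrt n,\qquad\|\Delta\|\le4 .$$

**The relaxation.** Taking $W'=QX_\Lambda$ and applying (P5) to the pullback of $M$ gives
$$\Phi(M)\le3\sum_iM(q_i)+\delta n+t^{-3}\|\Delta\|_F^2 .$$
The tensor $M^*=\sum_iq_i^{\otimes4}$ is feasible. By the lower bound and the Lipschitz property in Appendix C,
$$\Phi(M^*)\ge\sum_iH_{t^{-3}}(W^Tq_i)\ge(3-Ct^3)n .$$
The maximizer therefore satisfies $\sum_iM(q_i)\ge(1-Ct^3)n$.

We next show that $M\preceq I$ as an $N^2\times N^2$ matrix. It vanishes on antisymmetric matrices. For symmetric $B=\sum_ja_ju_ju_j^T$ in an orthonormal eigenbasis, the numbers $m_{jj'}=\langle M,u_j^{\otimes2}\otimes u_{j'}^{\otimes2}\rangle$ are nonnegative, and their row sums are $u_j^TM[I]u_j\le1$. Hence $\langle B,M[B]\rangle=\sum a_ja_{j'}m_{jj'}\le\|B\|_F^2$.

In particular, $M(q_i)\le1$. By Markov's inequality, all but $Ctn$ indices satisfy
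$$M(q_i)\ge1-t^2,\qquad\|\Delta^Tq_i\|\le t. \tag{13}$$

**Rounding.** Since $M^2\preceq M$, every unit vector $v$ satisfies
$$\sum_j\|M(v\otimes e_j)\|^2\le v^TM[I]v\le1,$$
where $M$ acts as a matrix. This is the variance condition for the Gaussian series $M[\Omega]$. Hence $\mathbb E\|M[\Omega]\|\le\sqrt{2\log2N}$.

Fix $q=q_i$ satisfying (13), and write $\Omega=g\,qq^T+\Omega'$ with $g$ standard normal and independent of $\Omega'$. We have $\|M[qq^T]-qq^T\|_F^2\le1-M(q)\le t^2$. By Jensen's and Markov's inequalities, $\|M[\Omega']\|\le2\sqrt{2\log2N}$ with probability at least $1/2$. Independently, $g\ge2\sqrt{2\log2N}/t$ with probability at least $N^{-C/t^2}$.

On these two events, $\|M[\Omega]/g-qq^T\|\le2t$, so the top eigenvector satisfies $d(v,q)\le Ct$. It is a candidate by Lemma 2(a). With the stated number of draws, every index satisfying (13) has such a candidate, with probability at least $1-p$.

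**Selection.** Put unit weight on one such candidate for each index, and distribute the remaining weight arbitrarily. This shows that the optimal $\Xi=(\sum_vp_vvv^T-I)_+$ has $\operatorname{tr}\Xi\le Ctn$. Therefore
$$\sum_vp_v\|\Delta^Tv\|^2\le\|\Delta\|_F^2+16\operatorname{tr}\Xi\le Ctn .$$
Call a candidate *false* if $\|\Delta^Tv\|>\tau/20$. False candidates have total weight at most $C\tau^2n$. By Lemma 2(b), every other candidate satisfies $|v^Tq_j|\ge1-C\tau$ for a unique $j$, and so $d(v,q_j)\le r'$.

Let $p^{(j)}$ be the total weight assigned to $j$ in this way. Then
$$(1-C\tau)p^{(j)}\le1+q_j^T\Xi q_j,\qquad\sum_jp^{(j)}\ge(1-C\tau^2)n .$$
Hence $p^{(j)}\ge1/2$ for all but $C\tau n$ indices. Each such index has a popular candidate, and therefore a member of the maximal family within $11r'$ of $q_j$. These members are distinct.

A member whose $2r'$-ball contains a candidate that is not false lies within $3r'$ of some $q_j$. There is at most one such member for each $j$. The other members have disjoint balls, each carrying false weight at least $1/2$, so there are at most $C\tau^2n$ of them. Thus at most $C\tau^2n$ members are deleted.

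After a signed permutation, the $n$ selected vectors are within Frobenius distance $C\tau^{1/3}\sqrt n$ of $Q$. The returned rows are then within $C\tau^{1/3}\sqrt n+\|\Delta\|_F\le\gamma\sqrt n$ of $X_\Lambda$. ∎
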